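\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\eop{\hfill $\Box$ \medskip}
\newcommand{\m}{\mathsf m}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title{Empirical Likelihood Test of Complete Independence for High Dimensional Data with Arbitrary Marginal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider testing the mutual independence of $p$ variables from $n$ observations, where $n$ and $p$ are both large. Qi and Zhou showed that a one-sided empirical likelihood statistic built from the squared sample correlations has null limit $Z^2I(Z>0)$, with $Z$ standard normal, if the data are normal, or if they have a common marginal with 24 moments and $p=O(n)$. We study this statistic for arbitrary marginals and arbitrary growth of $p$. We find its exact asymptotic worst-case tail, which is the tail of $2(\cE-1-\log\cE)I(\cE<1)$ for a unit exponential variable $\cE$. In particular, the largest asymptotic size of the nominal $5\%$ test is $10.03\%$. We also give a necessary and sufficient condition for the limit $Z^2I(Z>0)$. Finally, we recalibrate the statistic so that its asymptotic size never exceeds the nominal level, while it stays equivalent to the original statistic whenever that limit holds.
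\end{abstract}

\noindent\textbf{Keywords:} Empirical likelihood; complete independence test; high dimension; heavy tails; worst-case size

\section{Introduction}\label{introduction}

In many data sets from finance and genomics, the number of variables is comparable to the number of observations or exceeds it. The variables are seldom normal and need not share a distribution. Some have heavy tails, and others are sparse counts. It is therefore important to know what happens to a high dimensional test when nothing is assumed about the marginals.

Let $\mathbf x_k=(x_{k1},\dots,x_{kp})$, $1\le k\le n$, be a random sample from $X=(X_1,\dots,X_p)$, and let $r_{ij}$ be Pearson's correlation between columns $i$ and $j$ of the data matrix. The hypothesis of complete independence is
\begin{equation}\label{HH}
H_0:\ X_1,\dots,X_p\ \mbox{are mutually independent}.
\end{equation}
The normal likelihood ratio test is unavailable when $p\ge n$. Schott~\cite{Schott} used instead
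\[
t_{np}=\sum_{1\le i<j\le p}r_{ij}^2,
\]
and proved its asymptotic normality for normal data when $p/n\to\gamma\in(0,\infty)$. Chang and Qi~\cite{CQ} extended this to every $p=p_n\to\infty$. Chen and Shao~\cite{CS} treated identically distributed components under moment conditions, with $p/n$ bounded.

Qi and Zhou~\cite{QZ} applied the empirical likelihood method of Owen~\cite{Owen} to the numbers $(n-1)r_{ij}^2$. For the resulting one-sided statistic $\ell_n$ they proved that, under \eqref{HH},
\begin{equation}\label{wilks}
\ell_n\dto Z^2I(Z>0),\qquad Z\sim N(0,1).
\end{equation}
Their Theorem 1 covers normal data with $p\to\infty$. Their Theorem 2 covers identically distributed components with $E(X_1^{24})<\infty$, $p\to\infty$ and $p/n$ bounded.

Later progress has concerned $t_{np}$ and related spectral statistics. For independent and identically distributed (i.i.d.) entries and $p$ proportional to $n$, Li et al.~\cite{LPXZ} identified $x^3P(|X_1|>x)\to0$ as the condition for the classical central limit theorem for linear spectral statistics. Chen, Pan and Wang~\cite{CPW} proved asymptotic normality of a studentized $t_{np}$ for a common regularly varying marginal of any index, provided $p$ grows fast enough. For a common symmetric regularly varying marginal, Heiny, Hu and Seo~\cite{HHS} showed that no growth condition is needed above index $3$. Below index $3$ they found Poisson-type limits at a critical growth rate. So a normal approximation cannot hold for all marginals, and these results give no bound on the size of a test over all marginals.

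In this paper the marginals are arbitrary. They may differ between components and change with $n$, and $p$ may diverge at any rate. We obtain three results.
\begin{itemize}
\item We determine the exact asymptotic worst case of $P(\ell_n\ge x)$ for every $x>0$ (Theorem~\ref{thm1}).
\item We give a necessary and sufficient condition for \eqref{wilks} (Theorem~\ref{thm2}). It contains both theorems of \cite{QZ}.
\item We construct a recalibrated statistic whose asymptotic size is at most the nominal level for all marginals, and which equals $\ell_n+o_p(1)$ whenever \eqref{wilks} holds (Theorem~\ref{thm3}).
\end{itemize}
The upper bounds in Theorems~\ref{thm1} and \ref{thm3} use a recent theorem of Vlassis and Thomas~\cite{VT} on independent variables, which is stated in \eqref{VT} below.

Section~\ref{main} defines the statistics and states the theorems. Section~\ref{examples} gives explicit conditions on the marginals and some numerical values. All proofs are in Section~\ref{proofs}.

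\section{Main Results}\label{main}

We begin with an inequality that relates the one-sided empirical likelihood to a distribution-free $p$-value, and then turn to sample correlations. Throughout, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, $x_+=\max(x,0)$, and $\cE,\cE_0,\cE_1,\dots$ are independent unit exponential variables, independent of everything else.

\subsection{One-sided empirical likelihood test}

Let $y=(y_1,\dots,y_N)$ be nonnegative observations. In its dual form, the log-empirical likelihood statistic of \cite{QZ} for testing mean $1$ against a larger mean is
\begin{equation}\label{ell}
\ell(y)=2\sup_{\lambda\ge0}\sum_{i=1}^N\log\big(1+\lambda(y_i-1)\big),
\end{equation}
where $\log t=-\infty$ for $t\le0$. Indeed, the sum is concave in $\lambda$, with slope $N(\bar y-1)$ at the origin. So $\ell(y)=0$ if $\bar y\le1$. If $\bar y>1>\min y_i$, the maximizer is the usual Lagrange multiplier. In the remaining case $\ell(y)=\infty$.

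Gaffke~\cite{Gaffke} introduced the statistic
\begin{equation}\label{K}
K(y)=P\Big(\sum_{i=1}^N(y_i-1)\cE_i-\cE_0\le0\Big),
\end{equation}
in which $y$ is held fixed. Vlassis and Thomas~\cite{VT} proved his conjecture that, \emph{if $y_1,\dots,y_N$ are independent and nonnegative with means at most $1$, then}
\begin{equation}\label{VT}
P\big(K(y)\le\alpha\big)\le\alpha,\qquad 0<\alpha<1.
\end{equation}

For $x>0$, define
\begin{equation}\label{H}
H(x)=1-e^{-\mu_x},\quad\mbox{where $\mu_x\in(0,1)$ solves}\quad 2(\mu_x-1-\log\mu_x)=x.
\end{equation}
Equivalently, $H(x)=P\big(2(\cE-1-\log\cE)I(\cE<1)\ge x\big)$.

\begin{prop}\label{prop1}
Let $W$ have a log-concave density, and let $x>0$. If $\inf_{t\ge0}E(e^{-tW})\le e^{-x/2}$, then $P(W\le0)\le H(x)$.
\end{prop}

\noindent\textbf{Remark.} Apply the proposition to the variable inside \eqref{K}. It shows that $\ell(0,y_1,\dots,y_N)\ge x$ implies $K(y)\le H(x)$. For independent observations as in \eqref{VT}, this event therefore has probability at most $H(x)$. The closest earlier bound that we know is $e^{-x/2}$, proved by Ming et al.~\cite{Ming1} for independent observations with $\lambda$ restricted to $[0,1]$ in \eqref{ell}. We have $H(x)<e^{-x/2}$, and $H(x)\sim e^{-1-x/2}$ as $x\to\infty$. The idea of combining \eqref{VT} with a convexity inequality comes from the proofs of Feige's conjecture by Fu et al.~\cite{Fu} and Nie and Wei~\cite{NW}. Gr\"unbaum's centroid inequality, used in \cite{Fu}, corresponds to the endpoint $H(0+)=1-e^{-1}$.

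\subsection{Empirical likelihood method for testing complete independence}

A constant column has no correlation coefficient, so we discard such columns and label the others $1,\dots,q$. For continuous marginals, $q=p$. Our only assumption is the following.

\medskip
\noindent\textbf{(A)} For each $n$, the columns of the data matrix are independent and the entries within each column are exchangeable. Moreover, $q\pto\infty$ as $n\to\infty$.
\medskip

The first part of (A) holds for every random sample under \eqref{HH}. Put $N=q(q-1)/2$ and
\[
y_{ij}=(n-1)r_{ij}^2\quad(1\le i<j\le q),\qquad \ell_n=\ell\big((y_{ij})\big),\qquad K_n=K\big((y_{ij})\big).
\]
Then $\ell_n$ is the statistic of Qi and Zhou. Our first theorem replaces \eqref{wilks} when the marginals are unrestricted.

\begin{theorem}\label{thm1}
Under {\rm(A)}, for every $x>0$,
\begin{equation}\label{envelope}
\limsup_{n\to\infty}P(\ell_n\ge x)\le H(x).
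\end{equation}
The bound is attained. If all entries are i.i.d.\ with $P(X_1>t)=1/\log t$ for $t\ge e$, then for every $x>0$ there is a sequence $p_n\to\infty$ such that $P(\ell_n\ge x)\to H(x)$.
\end{theorem}

Since the marginals may change with $n$, the bound \eqref{envelope} is uniform over all continuous marginals. For $0<\alpha<1/2$, the region $\{\ell_n\ge z_\alpha^2\}$ of \cite{QZ} has worst-case asymptotic size exactly $H(z_\alpha^2)$. The smallest constant critical value with asymptotic level $\alpha$ throughout (A) is
\[
c_\alpha=2(\mu-1-\log\mu),\qquad\mbox{where }\mu=-\log(1-\alpha).
\]

Next we determine when \eqref{wilks} itself holds. Let $u_j\in\mathbb R^n$ be column $j$, centered and scaled to unit length, so that $r_{ij}=\langle u_i,u_j\rangle$. Let $g_1,\dots,g_q$ be independent and uniform on the group $\cA_n$ of even permutations of the coordinates. Write $P^*$ and $E^*$ for probability and expectation over the $g_j$, with the data held fixed. Set
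\[
\xi_{ij}=(n-1)\langle g_iu_i,g_ju_j\rangle^2-1,\qquad
\psi(x)=\frac{x^2}{1+|x|},\qquad \omega(x)=\frac{|x|^3}{(1+|x|)^2}.
\]
Define a scale $b_n>0$ and a ratio $\Lambda_n$ of Lindeberg type by
\begin{equation}\label{bn}
\sum_{i<j}E^*\psi(\xi_{ij}/b_n)=1,\qquad \Lambda_n=\sum_{i<j}E^*\omega(\xi_{ij}/b_n).
\end{equation}
Both are functions of the data. By Lemma~\ref{scale} below, they are well defined when $n$ is large and $q\ge4$. Their values in other cases play no role.

\begin{theorem}\label{thm2}
Under {\rm(A)}, the following are equivalent as $n\to\infty$:
\begin{enumerate}
\item[\rm(i)] $\ell_n\dto Z^2I(Z>0)$;
\item[\rm(ii)] $\Lambda_n\pto0$;
\item[\rm(iii)] $\max_{i<j}(y_{ij}-1)^2\big/\sum_{i<j}(y_{ij}-1)^2\pto0$ and $P\big(\sum_{i<j}y_{ij}>N\big)\to1/2$.
\end{enumerate}
\end{theorem}

The necessity of (ii) is in the spirit of the theorem of Gin\'e, G\"otze and Mason~\cite{GGM} on Student's statistic. Here, however, the observations form a dependent triangular array, and only a one-sided limit is assumed.

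Using $c_\alpha$ in place of $z_\alpha^2$ loses power when \eqref{wilks} is true. To avoid this loss, we define the recalibrated statistic
\[
\tilde\ell_n=\big(\Phi^{-1}(1-K_n)\big)_+^2 .
\]

\begin{theorem}\label{thm3}
Under {\rm(A)}, for every $x>0$,
\[
\limsup_{n\to\infty}P(\tilde\ell_n\ge x)\le P\big(Z^2I(Z>0)\ge x\big).
\]
If in addition \eqref{wilks} holds, then $\tilde\ell_n-\ell_n\pto0$.
\end{theorem}

Thus, for $0<\alpha<1/2$, the rejection region
\begin{equation}\label{region}
\tilde{\mathcal R}(\alpha)=\{\tilde\ell_n\ge z_\alpha^2\}=\{K_n\le\alpha\}
\end{equation}
has asymptotic size at most $\alpha$ throughout (A). Along any null sequence satisfying \eqref{wilks}, its size tends to $\alpha$. Against alternatives contiguous to such a sequence, it has the same asymptotic power as the test of \cite{QZ}. For i.i.d.\ bounded observations, the asymptotic efficiency of Gaffke's method was proved by Ming et al.~\cite{Ming2}. A permutation test is also valid under (A), but it needs the raw data, whereas \eqref{region} needs only $n$ and the sample correlation matrix.

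\section{Examples}\label{examples}

Condition (ii) can often be checked from the single statistic
\[
\kappa=\sum_{j=1}^q\kappa_j,\qquad \kappa_j=\sum_{k=1}^nu_{kj}^4,
\]
where $u_{kj}$ is coordinate $k$ of $u_j$. This statistic also appears in the variance estimator of \cite{CPW}.

\begin{corollary}\label{cor1}
Under {\rm(A)}, the limit \eqref{wilks} holds if
\begin{equation}\label{kappa}
\min\big\{\sqrt n\,\kappa/q,\ \sqrt n/\kappa\big\}\pto0 .
\end{equation}
Moreover, the following hold for a random sample under \eqref{HH}.
\begin{enumerate}
\item[\rm(a)] If $q/n\pto\infty$, then \eqref{wilks} holds with no condition on the marginals.
\item[\rm(b)] Suppose the components, standardized to mean $0$ and variance $1$, satisfy
\[
\lim_{x\to\infty}\sup_{n,j}x^3P(|X_j|>x)=0.
\]
Then \eqref{wilks} holds for every $p\to\infty$.
\item[\rm(c)] Suppose the components have a common fixed distribution with $P(|X_1|>x)\sim cx^{-\beta}$, where $c,\beta>0$, and $p/n\to\gamma\in(0,\infty)$. Then \eqref{wilks} holds if and only if $\beta\ne3$.
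\end{enumerate}
\end{corollary}

Part (b) contains both theorems of \cite{QZ}. For a common marginal, it lowers 24 moments to three and removes the bound on $p/n$. The special role of the exponent $3$ was found for linear spectral statistics in \cite{LPXZ,CPW,HHS}. By part (c), when $p$ is proportional to $n$, the limit \eqref{wilks} holds for Student's $t$ marginals with any number of degrees of freedom except three.

The extremal example in Theorem~\ref{thm1} also allows a comparison with the studentized statistic of \cite{CPW},
\[
\hat t_{np}=\frac{2t_{np}-p(p-1)/(n-1)}{(2\kappa^2/n+4p^2/n^2)^{1/2}} .
\]
The example lies outside the assumptions of that paper. As shown after the proof of Theorem~\ref{thm1}, it gives the test $\{\hat t_{np}\ge z_\alpha\}$ a worst-case asymptotic size of at least
\begin{equation}\label{schottsize}
1-\exp\Big\{-\tfrac14\big(\sqrt{z_\alpha^2+4}-z_\alpha\big)^2\Big\}.
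\end{equation}
Table~\ref{table1} evaluates these formulas. Its entries are asymptotic values, not simulation results.

\begin{table}[ht]
\centering
\caption{Critical values and worst-case asymptotic sizes under (A)}\label{table1}
\medskip
\begin{tabular}{|c|cc|ccc|}
\hline
&\multicolumn{2}{c|}{critical value}&\multicolumn{3}{c|}{worst-case size}\\
\cline{2-6}
$\alpha$&$z_\alpha^2$&$c_\alpha$&$\hat t_{np}\ge z_\alpha$ (lower bound)&$\ell_n\ge z_\alpha^2$&$\tilde\ell_n\ge z_\alpha^2$\\
\hline
0.10&1.642&2.711&0.259&0.179&0.100\\
0.05&2.706&4.043&0.200&0.100&0.050\\
0.01&5.412&7.220&0.128&0.025&0.010\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{proofs}

\noindent{\it Proof of Proposition~\ref{prop1}.}
Write $P(W\le0)=1-e^{-\mu}$. We may assume $\mu>0$. Also $\mu<\infty$, since otherwise $E(e^{-tW})\ge1$ for all $t\ge0$. The function $-\log P(W>w)$ is convex and finite near $0$. It tends to $0$ as $w\to-\infty$ and equals $\mu$ at $0$. Hence it lies above a line $\mu+cw$ with $c>0$. This says that $W$ is stochastically smaller than $(\cE-\mu)/c$, so
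\[
e^{-x/2}\ge\inf_{t\ge0}E(e^{-tW})\ge\inf_{s\ge0}\frac{e^{s\mu}}{1+s}.
\]
The last infimum is $1$ if $\mu\ge1$, and $\mu e^{1-\mu}$ if $\mu<1$. Therefore $\mu<1$ and $\mu e^{1-\mu}\le e^{-x/2}$, which gives $\mu\le\mu_x$. \eop

We now prove three lemmas which describe the subsequential limits of $(\ell_n,K_n)$. We take $n\ge6$, so that $\cA_n$ is $4$-transitive. The letters $c$ and $C$ denote positive constants.

For centered vectors $u,v\in\mathbb R^n$, put $c_{kl}=\sqrt{n-1}\,u_kv_l$ and $T=T(u,v)=\sum_kc_{k,g(k)}$. If $g$ is uniform on $\cA_n$, or on the full symmetric group, then $2$-transitivity gives
\begin{equation}\label{moments}
E(T)=0,\qquad E(T^2)=\|u\|^2\|v\|^2,\qquad E\big(T\mid g(k)=l\big)=\frac n{n-1}c_{kl}.
\end{equation}
Under $P^*$, the variable $\xi_{ij}$ has the law of $T(u_i,u_j)^2-1$ with $g$ uniform on $\cA_n$. Hence
\[
-1\le\xi_{ij}\le n,\qquad E^*\xi_{ij}=0,\qquad E^*|\xi_{ij}|\le2 .
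\]
Since $\xi_{ij}$ is a function of $g_i^{-1}g_j$, the $\xi_{ij}$ are pairwise independent under $P^*$.

A unit vector $v$ has two coordinates that differ by at most $2/(n-1)$. Interchanging them moves $v$ by at most $3/(n-1)$ and has the effect of changing the parity of $g$. So for unit vectors $u,v$, the versions $T^{\rm even}$ and $T^{\rm all}$ of $T$ on the two groups can be coupled with
\begin{equation}\label{parity}
E(T^{\rm even}-T^{\rm all})^2\le9/(n-1)^2.
\end{equation}

The first lemma is an application of the eigenvalue multiplicity argument for quasirandom groups; see Gowers~\cite{Gowers}. It uses the classical fact that, for $n\ge6$, every nontrivial irreducible complex representation of $\cA_n$ has dimension at least $n-1$; see \cite{JK}.

\begin{lemma}\label{product}
For any functions $F_{ij}:\cA_n\to\mathbb C$ with $|F_{ij}|\le1$,
\[
\Big|E\prod_{i<j}F_{ij}(g_i^{-1}g_j)-\prod_{i<j}E(F_{ij})\Big|\le\frac1{\sqrt{2(n-1)}}\sum_{i<j}\Var(F_{ij}),
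\]
where means and variances refer to the uniform law on $\cA_n$.
\end{lemma}

\noindent{\it Proof.}
Fix $j$. For $i<j$, put $m_i=E(F_{ij})$, $v_i=\Var(F_{ij})$, $h_i=F_{ij}-m_i$ and
\[
C_i(g,g')=E\big(h_i(g_i^{-1}g)\,\overline{h_i(g_i^{-1}g')}\big),\qquad g,g'\in\cA_n .
\]
The operator on $L^2(\cA_n)$ with kernel $C_i$ is positive semidefinite and has trace $v_i$. It annihilates constants and commutes with left translations. The eigenspace of a nonzero eigenvalue therefore contains a nontrivial irreducible representation, so the eigenvalue is at most $v_i/(n-1)$. For independent uniform $g,g'$, it follows that
\[
E(C_i)=0,\qquad E|C_i|^2\le v_i^2/(n-1).
\]

Let $V_j=E\big(\prod_{i<j}F_{ij}(g_i^{-1}g_j)\mid g_1,\dots,g_{j-1}\big)$, so that $E(V_j)=\prod_im_i$. With $Q(s)=\prod_i(|m_i|^2+sC_i)$, we have $E|V_j|^2=EQ(1)$, $|E(V_j)|^2=Q(0)$ and $EQ'(0)=0$. Each factor of $Q$ has modulus at most $1$ at $s=0$ and $s=1$, and hence on $[0,1]$. Taylor's formula gives
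\[
\Var(V_j)\le\frac12E\Big(\sum_i|C_i|\Big)^2\le\frac{(\sum_iv_i)^2}{2(n-1)}.
\]
Let $P_j$ be the product of $F_{ik}(g_i^{-1}g_k)$ over $i<k\le j$. Then
\[
|E(P_j)-E(V_j)E(P_{j-1})|=\big|E\big(P_{j-1}(V_j-EV_j)\big)\big|\le\sqrt{\Var(V_j)}.
\]
Induction on $j$ completes the proof. \eop

The next lemma shows that the $\xi_{ij}$ cannot all be close to zero, whatever the data are.

\begin{lemma}\label{scale}
There are absolute constants $c_0>0$ and $n_0$ such that, whenever $n\ge n_0$ and $q\ge4$, the scale $b_n$ exists, is unique, and satisfies $b_n\ge c_0q$.
\end{lemma}

\noindent{\it Proof.}
Call a centered unit vector \emph{flat} if its coordinates are at most $1/16$ in absolute value. We claim that $\delta:=E|T(u,v)^2-1|\ge c$ for large $n$, if $u$ and $v$ are both flat or neither is flat. At least $q(q-2)/4$ pairs of columns are of one of these two kinds. Given the claim, the first sum in \eqref{bn} decreases continuously and strictly from $\infty$ to $0$ as a function of $b_n$. As $\psi$ is even and convex, Jensen's inequality gives $1\ge\frac14q(q-2)\psi(c/b_n)$, and the lemma follows.

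If neither vector is flat, choose $k,l$ with $|u_k|,|v_l|>1/16$. By \eqref{moments},
\[
\delta\ge\frac1n\Big\{E\big(T^2\mid g(k)=l\big)-1\Big\}\ge16^{-4}-\frac1n .
\]

Now let both vectors be flat. By \eqref{parity}, we may take $g$ uniform on all permutations. We use the exchangeable pair from Stein's method for combinatorial sums; see \cite{CGS}. Let $h(x)=\min(|x|,2)$ and $\phi(x)=\int_0^xh(s)ds$. Checking the ranges $|x|\le1$, $1<|x|\le2$ and $|x|>2$ gives $x\phi(x)\le\frac12+2|x^2-1|$. Thus
\begin{equation}\label{upper}
E\big(T\phi(T)\big)\le\tfrac12+2\delta.
\end{equation}
Let $s\in\{-1,1\}$ be the sign of $T$. Then $E|T-s|\le\delta$, so $|E(s)|\le\delta$. Since $h(t+1)+h(t-1)\ge2$ and $h$ is $1$-Lipschitz,
\begin{equation}\label{shift}
Eh(T+t)\ge1-2\delta\qquad\mbox{for all real }t.
\end{equation}

Choose distinct $k,k'$ uniformly, and obtain $T'$ from $T$ by interchanging $g(k)$ and $g(k')$. Then $(T,T')$ is exchangeable and $E(T-T'\mid g)=2T/(n-1)$. Therefore
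\[
E\big(T\phi(T)\big)=\frac{n-1}4E\Big((T-T')^2\int_0^1h\big(T'+t(T-T')\big)dt\Big),\qquad \frac{n-1}4E(T-T')^2=1.
\]
Condition on $\iota=(k,k',l,l')$, where $l=g(k)$ and $l'=g(k')$. Both $T$ and $T'$ then differ by constants from $R=\sum_{i\ne k,k'}c_{i,g(i)}$. Hence
\begin{equation}\label{lower}
E\big(T\phi(T)\big)\ge\min_\iota\inf_tE\big(h(R+t)\mid\iota\big).
\end{equation}

For fixed $\iota$, the conditional law of $R$ can be generated from an unconditioned $g$ as follows. Delete the pairs $(i,g(i))$ with $i\in\{k,k'\}$ or $g(i)\in\{l,l'\}$. Then match at random the unmatched indices $i\notin\{k,k'\}$ with the unmatched indices $j\notin\{l,l'\}$. By symmetry, the resulting bijection is uniform. The deleted terms have expected absolute sum at most $|u_k|+|u_{k'}|+|v_l|+|v_{l'}|\le1/4$. A pair $(i,j)$ is added only if $g(i)\in\{l,l'\}$ and $g^{-1}(j)\in\{k,k'\}$, which has probability $4/(n(n-1))$. Also $\sum_{i,j}|c_{ij}|\le n\sqrt{n-1}$. In this coupling, therefore, $E|R-T|\le1/4+4/\sqrt{n-1}$. Combining this with \eqref{upper}--\eqref{lower} gives
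\[
\frac12+2\delta\ge1-2\delta-\frac14-\frac4{\sqrt{n-1}},
\]
that is, $\delta\ge1/16-1/\sqrt{n-1}$. \eop

Put $z_{ij}=\xi_{ij}/b_n$, and define a probability measure on $[-1,1]$ by
\[
\m_n(B)=\sum_{i<j}E^*\Big(\psi(z_{ij})\,I\Big(\frac{z_{ij}}{1+|z_{ij}|}\in B\Big)\Big).
\]
Then $\Lambda_n=\int|v|\,\m_n(dv)$. So $\Lambda_n\to0$ exactly when $\m_n$ converges weakly to the point mass $\delta_0$.

Limits are described as follows. For a probability measure $\m$ on $[0,1]$, put $\sigma^2=\m(\{0\})$ and $a=\m(\{1\})$. Let $\nu$ be the measure on $(0,\infty)$ such that $x\mapsto x/(1+x)$ carries $\psi\,d\nu$ to the restriction of $\m$ to $(0,1)$. Let $\Pi$ be a Poisson process with intensity $\nu$ and points $x_k$. Since $E\sum_k\psi(x_k)\le1$, we have $\sum_kx_k^2<\infty$ almost surely. With independent standard normal variables $Z,Z'$, independent of $\Pi$, set
\begin{align*}
S&=\sigma Z-a+\int x\,d(\Pi-\nu),&
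f(t)&=tS-\frac{t^2\sigma^2}2-\sum_k\big(tx_k-\log(1+tx_k)\big),\\
W&=S+\sigma Z'+\sum_kx_k(\cE_k-1),&
M&=\sup_{t\ge0}f(t),\qquad K=P(W\le0\mid Z,\Pi).
\end{align*}
The function $f$ is concave and continuously differentiable on $[0,\infty)$, with $f(0)=0$ and $f'(0)=S$. Moreover,
\begin{equation}\label{laplace}
E(e^{-tW}\mid Z,\Pi)=e^{-f(t)},\qquad t\ge0.
\end{equation}
For $0<\theta\le1$, the exponential formula for Poisson processes gives
\begin{equation}\label{renyi}
h_\theta(t):=-\log E(e^{\theta f(t)})=\theta at+\frac{\theta(1-\theta)t^2\sigma^2}2+\int\big(1+\theta tx-(1+tx)^\theta\big)\nu(dx).
\end{equation}
As $h_{1/2}(t)\to\infty$, almost surely $f(t)<0$ for some $t$, and so $M<\infty$. Given $(Z,\Pi)$, the law of $W$ is a weak limit of convolutions of log-concave laws. Thus it has a log-concave density or is a point mass. In the latter case, \eqref{laplace} shows that the point is negative and $M=0$. In both cases it has no atom at $0$.

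\begin{lemma}\label{limit}
Let $S_n=b_n^{-1}\sum_{i<j}(y_{ij}-1)$.
\begin{enumerate}
\item[\rm(a)] Consider nonrandom data with $n,q\to\infty$ and $\m_n\to\m$ weakly. Then $\m$ is carried by $[0,1]$, and the triple $(S_n,\ell_n,K_n)$ computed from $y_{ij}=1+\xi_{ij}$ converges in distribution to $(S,2M,K)$. The same holds if the $\xi_{ij}$ are replaced by mutually independent variables with the same marginal laws.
\item[\rm(b)] Under {\rm(A)}, every subsequence has a further subsequence along which $(\m_n,S_n,\ell_n,K_n)$, computed from the observed data, converges in distribution to $(\m,S,2M,K)$. Here $\m$ is random, and given $\m$ the triple has the law defined above.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
(a) By Lemma~\ref{scale}, $z_{ij}\ge-1/b_n\to0$. So $\m$ is carried by $[0,1]$. Let $f_n(t)=\sum_{i<j}\log(1+tz_{ij})$, so that $\ell_n=2\sup_{t\ge0}f_n(t)$.

Fix $t_1,\dots,t_d>0$ and real $s_0,\dots,s_d$, and put $\phi(x)=s_0x+\sum_ks_k\log(1+t_kx)$. For small $\eta>0$, this function is Lipschitz on $[-\eta,\infty)$. The function
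\[
\chi(x)=\frac{e^{\mathrm i\phi(x)}-1-\mathrm i\phi'(0)x}{\psi(x)}
\]
extends continuously to $[-\eta,\infty]$, with $\chi(0)=(\mathrm i\phi''(0)-\phi'(0)^2)/2$ and $\chi(\infty)=-\mathrm i\phi'(0)$. Let $F_{ij}=e^{\mathrm i\phi(z_{ij})}$ and $d_{ij}=E^*F_{ij}-1$. Since $E^*z_{ij}=0$, we have $d_{ij}=E^*(\chi\psi)(z_{ij})$. Consequently,
\[
\sum_{i<j}|d_{ij}|\le C,\qquad \sum_{i<j}d_{ij}\to\Psi:=\sigma^2\chi(0)+a\chi(\infty)+\int\chi\psi\,d\nu .
\]
Also $|d_{ij}|\le CE^*|z_{ij}|\le2C/b_n$. Hence $\prod_{i<j}E^*F_{ij}\to e^\Psi$. As $\Var(F_{ij})\le2|d_{ij}|$, Lemma~\ref{product} gives $E^*\prod_{i<j}F_{ij}\to e^\Psi$ as well. By the exponential formula,
\[
e^\Psi=E\exp\Big(\mathrm is_0S+\mathrm i\sum_ks_kf(t_k)\Big).
\]
So, for both the dependent and the independent array, $S_n$ and the values $f_n(t)$ at positive rational $t$ converge jointly in distribution to $S$ and $f(t)$. These values determine $\ell_n$ and $K_n$. By Skorokhod's theorem, we may assume that the convergence is almost sure.

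By concavity, $f_n\to f$ uniformly on compact subsets of $(0,\infty)$. Near the origin, $f_n(t)\le tS_n$. If $f(t^*)<0$, then eventually $f_n<0$ on $[t^*,\infty)$. It follows that $\ell_n\to2M$.

Given the array, $K_n$ is the probability that $W_n=\sum_{i<j}z_{ij}\cE_{ij}-\cE_0/b_n$ is nonpositive, where the $\cE_{ij}$ are independent unit exponentials. For every $t>0$, the Laplace transform of $W_n$ eventually equals $(1-t/b_n)^{-1}e^{-f_n(t)}$, which tends to \eqref{laplace}. After tilting by $e^{-w}$, the moment generating functions converge near zero, so the tilted laws converge weakly. The laws of $W_n$ therefore converge vaguely, and hence weakly, to the conditional law of $W$. This law has no atom at $0$, so $K_n\to K$.

(b) Let $\mathcal Q_n$ be the $P^*$-law on $[-\infty,\infty]^3$ of the triple in (a). The permuted data have the same law as the observed data, and $b_n$ and $\m_n$ are unchanged by even permutations of the entries of each column. So, for bounded continuous $G$,
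\[
EG(\m_n,S_n,\ell_n,K_n)=E\int G(\m_n,w)\,\mathcal Q_n(dw).
\]
The random element $(\m_n,\mathcal Q_n,1/(1+q))$ takes values in a compact metric space. Choose a subsequence along which it converges in distribution, and pass to an almost surely convergent version. Part (a), applied to each realization, identifies the limit of $\mathcal Q_n$ as the law attached to the limit of $\m_n$. Bounded convergence finishes the proof. \eop

\noindent{\it Proof of Theorem~\ref{thm1}.}
Work along a subsequence given by Lemma~\ref{limit}(b). Almost every value of $\m$ is the limit of $\m_n$ for some nonrandom data with $q\to\infty$. For the corresponding independent arrays, \eqref{VT} and Lemma~\ref{limit}(a) give $P(K<\alpha\mid\m)\le\alpha$ for all $\alpha\in(0,1)$. Taking limits from the right in $\alpha$, we get
\begin{equation}\label{Kvalid}
P(K\le\alpha)\le\alpha,\qquad0<\alpha<1.
\end{equation}
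On the event $\{2M\ge x\}$, the variable $W$ has a log-concave conditional density. By \eqref{laplace} and Proposition~\ref{prop1}, $K\le H(x)$ on this event. The portmanteau theorem now gives
\[
\limsup P(\ell_n\ge x)\le P(2M\ge x)\le P\big(K\le H(x)\big)\le H(x).
\]
Every subsequence has such a further subsequence, so \eqref{envelope} follows.

For sharpness, fix $\mu\in(0,1)$ and take $p\sim\sqrt{2\mu n}$, so that $N\sim\mu n$. The entries can be written as $\exp(1/U)$ with $U$ uniform on $(0,1)$. If $U_{(1)}<U_{(2)}$ are the two smallest uniforms in a column, then $(1/U_{(1)}-1/U_{(2)})/n$ converges in distribution to a strictly positive variable. So the sum of all but the largest entry of a column, divided by the largest entry, tends to zero in probability.

Let $u_j'$ be the centered and normalized indicator of the position of the largest entry in column $j$. Then $\eta_n^2:=E\|u_j-u_j'\|^2\to0$. Put $y_{ij}'=(n-1)\langle u_i',u_j'\rangle^2$. The vectors $u_j$, $u_j'$ and $u_j-u_j'$ are exchangeable. Hence \eqref{moments} and the Cauchy--Schwarz inequality give $E|y_{ij}-y_{ij}'|\le4\eta_n$, and
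\begin{equation}\label{spike}
\sum_{i<j}|y_{ij}-y_{ij}'|=o_p(n).
\end{equation}

Let $\Omega_n$ be the event that two columns have their largest entries in the same row. Then
\[
P(\Omega_n)=1-\prod_{k=1}^{p-1}(1-k/n)\to1-e^{-\mu}.
\]
On $\Omega_n$, some $y_{ij}'$ equals $n-1$. Take $\lambda=s/n$ in \eqref{ell}, with $s=1/\mu-1$. By \eqref{spike}, on $\Omega_n$ we have
\[
\frac{\ell_n}2\ge\log\Big(1+\frac{s(n-2)}n\Big)+N\log\Big(1-\frac sn\Big)+o_p(1)=\mu-1-\log\mu+o_p(1).
\]
Thus $\liminf P(\ell_n\ge x)\ge1-e^{-\mu}$ whenever $\mu<\mu_x$. Letting $\mu$ increase to $\mu_x$ sufficiently slowly with $n$ gives the required sequence $p_n$. \eop

\noindent{\it Proof of the bound \eqref{schottsize}.}
In the example above, $\kappa/p\pto1$, so the denominator of $\hat t_{np}$ tends to $2\sqrt\mu$ in probability. By \eqref{spike}, $\hat t_{np}\ge(1-\mu)/\sqrt\mu+o_p(1)$ on $\Omega_n$. The lower limit of the size is therefore at least $1-e^{-\mu}$ whenever $(1-\mu)/\sqrt\mu>z_\alpha$. Taking the supremum over such $\mu$ gives \eqref{schottsize}. \eop

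For the necessity in Theorem~\ref{thm2}, we must rule out that a mixture of limits with jumps has the law of $Z_+^2$. The next lemma shows that any jump component creates an unbounded deficit in an exponential moment, and that no other component of a mixture can make up for it.

\begin{lemma}\label{deficit}
There are absolute constants $C_0$ and $\varepsilon_0>0$ such that, for every nonrandom probability measure $\m$ on $[0,1]$ and every $0<\varepsilon\le\varepsilon_0$,
\[
R_\varepsilon(\m):=C_0+\frac1{2\sqrt\varepsilon}-E\big(e^{(1-\varepsilon)M}\big)\ge0 .
\]
If $\nu\ne0$, then $R_\varepsilon(\m)\to\infty$ as $\varepsilon\to0$.
\end{lemma}

\noindent{\it Proof.}
If $\m=\delta_1$, then $M=0$ and there is nothing to prove. Otherwise, replace $a$ by $0$, which can only increase $M$. Multiplying $\sigma$ and all the points $x_k$ by a common positive constant then leaves $M$ unchanged. So we may assume that $a=0$ and $\sigma^2+\int\psi\,d\nu=1$. Let $Y$ have the corresponding law $\m$.

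Put $\theta=1-\varepsilon$ and $t_0=10^4$. Choose $\varepsilon_0\le10^{-2}$ so that $\varepsilon\{1+\log(1+\varepsilon^{-2})\}\le1/4$ for all $\varepsilon\le\varepsilon_0$.

\smallskip
\emph{Step 1: a change of measure.} By concavity,
\[
e^{\theta M}=1+\theta\int_0^\infty e^{\theta f(\lambda)}f'(\lambda)_+\,d\lambda .
\]
By \eqref{renyi}, $dP_\lambda=e^{f(\lambda)}dP$ defines a probability measure. Under $P_\lambda$, the variable $Z$ is $N(\lambda\sigma,1)$, and $\Pi$ is an independent Poisson process with intensity $\nu_\lambda(dx)=(1+\lambda x)\nu(dx)$. Also
\[
f'(\lambda)=\sigma(Z-\lambda\sigma)+\int\frac x{1+\lambda x}\,d(\Pi-\nu_\lambda).
\]
Both $f(\lambda)$ and $f'(\lambda)$ are nondecreasing in $Z$ and increase when a point is added to $\Pi$. By the Harris--FKG inequality \cite[Chapter 20]{LP}, an increasing and a decreasing functional have nonpositive covariance. Applying this to truncations and using monotone convergence, we obtain
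\[
E\big(e^{\theta f(\lambda)}f'(\lambda)_+\big)=E_\lambda\big(e^{-\varepsilon f(\lambda)}f'(\lambda)_+\big)\le e^{-h_\theta(\lambda)}E_\lambda\big(f'(\lambda)_+\big).
\]
Therefore
\begin{equation}\label{fkg}
E(e^{\theta M})\le1+\theta\int_0^\infty e^{-h_\theta(\lambda)}E_\lambda\big(f'(\lambda)_+\big)d\lambda .
\end{equation}

\emph{Step 2: the mean of $f'(\lambda)_+$.} Under $P_\lambda$, the variable $V=f'(\lambda)$ is centered and infinitely divisible. Its variance is $\sigma^2+\int x^2(1+\lambda x)^{-1}\nu(dx)\le\max(1,1/\lambda)$, so
\begin{equation}\label{crude}
E_\lambda(V_+)\le\max(1,\lambda^{-1/2}).
\end{equation}
Now let $\lambda=1+t$ with $t\ge0$. With $v=x/(1+x)$, we have $1+\lambda x=(1+x)(1+tv)$ and $\psi(x)=xv$. The variance and the third cumulant of $V$ are thus
\[
J=J(t)=E\frac1{1+tY},\qquad D=D(t)=E\frac Y{(1+tY)^2}.
\]
They satisfy $(1+t)^{-1}\le J\le1$ and $tD\le J$. The L\'evy measure $\rho$ of $V$ is carried by $(0,\infty)$, and
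\[
E_\lambda\big(V\phi(V)\big)=\sigma^2E_\lambda\phi'(V)+\int sE_\lambda\big(\phi(V+s)-\phi(V)\big)\rho(ds)
\]
for $\phi$ with bounded Lipschitz derivative. Hence $|E_\lambda(J\phi'(V)-V\phi(V))|\le\frac12D\|\phi''\|_\infty$. The bounded solution of Stein's equation $J\phi'(w)-w\phi(w)=w_+-\sqrt{J/(2\pi)}$ has bounded derivative and $\|\phi''\|_\infty\le2/J$; see \cite[Lemma 2.4]{CGS}. It follows that
\begin{equation}\label{stein}
E_{1+t}\big(f'(1+t)_+\big)\le\sqrt{\frac J{2\pi}}+\frac DJ .
\end{equation}

\emph{Step 3: the exponent $h_\theta$.} Define
\[
\Gamma(t)=\int_0^t(t-s)E(1+sY)^{-1-\varepsilon}ds,\qquad w(t)=\sqrt{2\Gamma(t)}\le t .
\]
With $v$ as above, \eqref{renyi} gives
\[
h_\theta'(1+t)\ge\theta\varepsilon t\sigma^2+\theta\int x\big(1-(1+tv)^{-\varepsilon}\big)\nu(dx)=\theta\varepsilon\Gamma'(t).
\]
Also $\Gamma'(t)\ge\int_0^1(1+s)^{-2}ds=1/2$ for $t\ge1$. Thus
\begin{equation}\label{hbound}
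h_\theta(1+t)\ge\theta\varepsilon\Gamma(t),\qquad \Gamma(t)\ge(t-1)/2 .
\end{equation}
For $0\le u\le\varepsilon^{-2}$, the choice of $\varepsilon_0$ gives
\[
1-(1+u)^{-\varepsilon}\le\varepsilon\log(1+u)\le\varepsilon\{1+\log(1+u)\}\frac u{1+u}\le\frac u{4(1+u)}.
\]
So, for $0\le s\le t\le\varepsilon^{-2}$,
\[
\frac{2s}{(1+sY)^{1+\varepsilon}}\ge\frac{2s}{1+sY}-\frac{s^2Y}{2(1+sY)^2}=\frac d{ds}\Big(\frac{s^2}{1+sY}\Big)+\frac{s^2Y}{2(1+sY)^2}.
\]
Integrating over $[0,t]$ and taking expectations yields $2t\Gamma'-2\Gamma\ge t^2(J+tD/6)$. Since $tD\le J$, we deduce that
\[
w'=\frac{\Gamma'}w\ge\frac{w^2+t^2(J+tD/6)}{2tw}\ge\sqrt{J+tD/6}\ge\sqrt J+\frac{tD}{18\sqrt J}.
\]
For $t\ge t_0$ we have $t\sqrt J\ge t/\sqrt{1+t}\ge36\sqrt{2\pi}$, and so $\sqrt{2\pi}D/J\le tD/(36\sqrt J)$. Together with \eqref{stein} and $J\le1$, this gives
\begin{equation}\label{key}
\sqrt{2\pi}\,E_{1+t}\big(f'(1+t)_+\big)\le w'(t)-\frac{tD(t)}{36},\qquad t_0\le t\le\varepsilon^{-2}.
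\end{equation}

\emph{Step 4: integration.} By \eqref{crude} and \eqref{hbound}, the ranges $\lambda\le1+t_0$ and $\lambda\ge1+\varepsilon^{-2}$ contribute at most an absolute constant to \eqref{fkg}. On the remaining range we use \eqref{hbound}, \eqref{key}, $w(t)\le t$ and
\[
\frac\theta{\sqrt{2\pi}}\int_0^\infty e^{-\theta\varepsilon w^2/2}dw\le\frac1{2\sqrt\varepsilon}.
\]
The result is
\[
E(e^{\theta M})\le C_0+\frac1{2\sqrt\varepsilon}-c\int_{t_0}^{\varepsilon^{-2}}e^{-\varepsilon t^2/2}\,tD(t)\,dt .
\]
This proves the first assertion. If $\nu\ne0$, then $P(Y>0)>0$, so $\int_{t_0}^\infty tD(t)dt=\infty$. Monotone convergence proves the second. \eop

\noindent{\it Proof of Theorem~\ref{thm2}.}
It suffices to argue along subsequences given by Lemma~\ref{limit}(b). Along such a subsequence, (ii) is equivalent to $\m=\delta_0$ almost surely. We use the following observation twice. If $\nu=0$ almost surely, then $S=\sigma Z-a$ with $\sigma^2+a=1$. In that case $P(S=0)=0$, and $P(S>0)=1/2$ holds only if $a=0$ almost surely, that is, only if (ii) holds.

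\smallskip
(ii)$\Rightarrow$(i). If $\m=\delta_0$, then $f(t)=tZ-t^2/2$ and $2M=Z_+^2$.

\smallskip
(i)$\Rightarrow$(ii). The unconditional law of $2M$ is that of $Z_+^2$. Hence $E(e^{(1-\varepsilon)M})=1/2+1/(2\sqrt\varepsilon)$, and $ER_\varepsilon(\m)=C_0-1/2$ for all small $\varepsilon$. Lemma~\ref{deficit} and Fatou's lemma show that $\nu=0$ almost surely. Since $P(S>0)=P(M>0)=1/2$, the observation gives (ii).

\smallskip
For the last two implications, note that the ratio in (iii) has the same unconditional law as $\max z_{ij}^2/\sum z_{ij}^2$, and that $\sum y_{ij}>N$ means $S_n>0$.

\smallskip
(ii)$\Rightarrow$(iii). We have $S_n\dto Z$, so $P(S_n>0)\to1/2$. For $\eta>0$,
\[
P^*(\max|z_{ij}|>\eta)\le\Lambda_n/\omega(\eta)\pto0.
\]
The sum $\sum\psi(z_{ij})I(|z_{ij}|\le1)$ has $P^*$-mean at least $1-2\Lambda_n$. By pairwise independence, its $P^*$-variance is at most $\Lambda_n$. So $\sum z_{ij}^2\ge1-o_p(1)$, and (iii) follows.

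\smallskip
(iii)$\Rightarrow$(ii). If $\sum\psi(z_{ij})\le A$, then $\max|z_{ij}|\le A+1$ and $\sum z_{ij}^2\le A(A+2)$. By \eqref{bn} and Markov's inequality, $\sum z_{ij}^2=O_p(1)$. Hence $\max|z_{ij}|\pto0$. Fix $\eta>0$ and put $\zeta_n=\sum P^*(z_{ij}>\eta)$. Pairwise independence and the Cauchy--Schwarz inequality give
\[
P^*(\max z_{ij}>\eta)\ge\frac{\zeta_n}{1+\zeta_n},
\]
so $\zeta_n\pto0$. For $A>\eta$, the interval $\big(\eta/(1+\eta),A/(1+A)\big)$ has $\m_n$-measure at most $\psi(A)\zeta_n$. Thus $\nu=0$ almost surely. Now $P(S>0)=\lim P(S_n>0)=1/2$, and the observation gives (ii). \eop

\noindent{\it Proof of Theorem~\ref{thm3}.}
For $x>0$, we have $\tilde\ell_n\ge x$ if and only if $K_n\le1-\Phi(\sqrt x)$. The first assertion follows from Lemma~\ref{limit}(b), \eqref{Kvalid} and the portmanteau theorem. If \eqref{wilks} holds, then $\m=\delta_0$ by Theorem~\ref{thm2}. So $W=Z+Z'$, and $(\ell_n,K_n)\dto(Z_+^2,1-\Phi(Z))$. The continuous mapping theorem gives $\tilde\ell_n-\ell_n\pto0$. \eop

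\noindent{\it Proof of Corollary~\ref{cor1}.}
Put $T_{ij}=\sqrt{n-1}\langle g_iu_i,g_ju_j\rangle$. We need its fourth moment, a calculation that goes back to Pitman~\cite{Pitman}. Over distinct coordinates of $u_j$, the sums of monomials of types $(4)$, $(3,1)$, $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$ are $\kappa_j$, $-\kappa_j$, $1-\kappa_j$, $2\kappa_j-1$ and $3-6\kappa_j$. By $4$-transitivity,
\[
\frac{E^*T_{ij}^4}{(n-1)^2}=\frac{\kappa_i\kappa_j}n+\frac{4\kappa_i\kappa_j+3(1-\kappa_i)(1-\kappa_j)}{n(n-1)}
+\frac{(1-2\kappa_i)(1-2\kappa_j)}{n(n-1)(n-2)}\Big(6+\frac9{n-3}\Big).
\]
Since $0\le\kappa_j\le1$, we have uniformly
\begin{equation}\label{fourth}
1+E^*\xi_{ij}^2=E^*T_{ij}^4=(n+2)\kappa_i\kappa_j+3(1-\kappa_i)(1-\kappa_j)+O(1/n).
\end{equation}
By passing to subsequences, it is enough to show that $\Lambda_n\to0$ for nonrandom data with $q\to\infty$, when one of the two ratios in \eqref{kappa} tends to zero.

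Suppose $\kappa/\sqrt n\to\infty$. From \eqref{bn}, \eqref{fourth} and $|\xi_{ij}|\le n$, for large $n$,
\[
b_n(b_n+n)\ge\sum_{i<j}E^*\xi_{ij}^2\ge\frac n2(\kappa^2-\kappa)-q^2 .
\]
As $q\le b_n/c_0$, this forces $b_n/n\to\infty$. Hence $\Lambda_n\le n/b_n\to0$.

Suppose $\sqrt n\,\kappa/q\to0$. Let $T$ be $T_{ij}$ for a uniformly chosen pair $i<j$. The average of $n\kappa_i\kappa_j$ over pairs tends to zero, so $\limsup E(T^4)\le3$. Bolthausen's theorem \cite{Bolthausen} bounds the Kolmogorov distance between $T^{\rm all}(u_i,u_j)$ and $Z$ by
\[
\frac Cn\sum_{k,l}|c_{kl}|^3\le C\sqrt{n\kappa_i\kappa_j}.
\]
With \eqref{parity}, this gives $T\dto Z$. Therefore $T^4$ is uniformly integrable, and Lemma~\ref{scale} yields
\[
\Lambda_n\le\frac{q^2}{b_n^2}E\Big((T^2-1)^2\min\big\{1,|T^2-1|/b_n\big\}\Big)\to0 .
\]
So \eqref{kappa} implies \eqref{wilks}.

\smallskip
(a) The product of the two ratios in \eqref{kappa} is $n/q$.

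\smallskip
(b) Let $x_1,\dots,x_n$ be one column, drawn from a standardized marginal. Then
\[
\sum_k(x_k-\bar x)^2\ge\sum_{k\le n/2}\tfrac12(x_{2k-1}-x_{2k})^2 .
\]
The terms on the right are independent with mean $1$, and they are uniformly integrable over all columns and all $n$. After truncation at a suitable constant, their means are at least $1/2$. By Chebyshev's inequality, the sum exceeds $n/8$ except on an event of probability $O(1/n)$, uniformly over columns. In particular, $q/p\pto1$. Outside that event, $\kappa_j\le C\sum_k\min(1,x_k^4/n^2)$. Setting $\kappa_j=0$ for a constant column, we get
\begin{equation}\label{Ekappa}
E(\kappa_j)\le\frac Cn+\frac Cn\int_0^{\sqrt n}x^3P(|X_j|>x)\,dx .
\end{equation}
The right side is $o(n^{-1/2})$ uniformly in $j$. So $\sqrt n\,\kappa/q\pto0$.

\smallskip
(c) The marginal is nondegenerate, so $q/p\pto1$. The case $\beta>3$ follows from (b).

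Call a column \emph{spiked} if $\max_k|u_{kj}|\ge1/2$, and let $s_n$ be the number of spiked columns. A column is spiked if one entry exceeds some $B>0$ in absolute value and the squares of the others sum to at most $B^2/100$. Whenever $P(\sum_{k=1}^nx_k^2\le B^2/100)\ge1/2$, the binomial variable $s_n$ therefore has mean at least $\frac12pnP(|X_1|>B)$.

If $\beta<3$, take $B=n^{\max(1/2,1/\beta)+\eta}$ with $\eta>0$ small. Then $\sum_kx_k^2=o_p(B^2)$ by the Marcinkiewicz--Zygmund law of large numbers, and $E(s_n)/\sqrt n\to\infty$. As $\kappa\ge s_n/16$, condition \eqref{kappa} holds.

If $\beta=3$, take $B=C\sqrt n$ with $C$ large. Then $s_n\ge c\sqrt n$ with probability tending to one. The bound \eqref{Ekappa} still applies and gives $\kappa=O_p(\sqrt n)$. By \eqref{bn} and \eqref{fourth}, $b_n^2\le\sum E^*\xi_{ij}^2=O_p(n^2)$. For two spiked columns, the largest coordinates are permuted into the same row with $P^*$-probability $1/n$. By \eqref{moments}, the conditional mean of $\xi_{ij}$ on that event is at least $n/16-1$. The function $\omega$ is even and convex, so for large $n$,
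\[
\Lambda_n\ge\binom{s_n}2\frac1n\,\omega\Big(\frac{n/16-1}{b_n}\Big).
\]
The right side does not tend to zero in probability. By Theorem~\ref{thm2}, \eqref{wilks} fails. \eop

\end{document}
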